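# Collapsibility onto an arbitrary statistic in context-specific recursive models of contingency tables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine when maximum likelihood fitting commutes with an arbitrary grouping of the cells of a contingency table with positive entries. The models are recursive models in which any of the conditional distributions of a node may be set equal and, more generally, staged trees whose stages occur in one consistent order. Collapsibility holds if and only if the grouping is reached by two elementary operations on the model structure. Otherwise it fails for almost every table. For a single node we obtain a local criterion which contains that of Kim and Kim. For deleting variables and merging categories, collapsibility is decided in time polynomial in the size of the conditional probability tables.

*Some key words:* Context-specific independence; Estimate collapsibility; Maximum likelihood estimation; Merging of categories; Node removal; Staged tree.

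## 1 INTRODUCTION

A large contingency table is usually reduced before it is analysed. Variables are summed out, thin categories are merged, or several items are replaced by a score. Since Simpson (1951) it has been well understood that such a reduction may change the conclusions. We study the requirement that fitting a model and reducing the table give the same result in either order. This property is now usually called estimate collapsibility, and we call it simply collapsibility. Asmussen and Edwards (1983) characterized it for hierarchical log-linear models, and Frydenberg (1990) for graphical interaction models. Madigan and Mosurski (1990) studied the smallest collapsible set containing given variables.

For the recursive model of a directed acyclic graph (DAG), Kim and Kim (2006, Theorem 3.2) proved that the following are equivalent:

- the model is collapsible over a node $v$;
- $v$ occurs in just one numerator term of the maximum likelihood estimate (MLE) after cancellation;
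- $v$, its parents, its children and their parents are pairwise adjacent, except possibly for pairs of parents of $v$.

Their Theorem 4.4 says that a set of nodes is removable exactly when its members are removable one after another. Xie and Geng (2009) developed the theory for sets of nodes further. In its present form (Deng et al. 2026, Lemma 1), collapsibility onto a set $R$ is equivalent to $R$ being ancestral in some Markov equivalent DAG, and also to a path condition called strong d-convexity. Deng et al. compute the smallest such set containing given nodes in polynomial time. Heng, Sun and Guo (2026) do the same for the weaker requirement that the marginal model be the model of the induced subgraph.

These results on recursive models assume that the conditional probability tables are unrestricted and that whole variables are summed out. In practice, rows of a conditional probability table are often set equal. This gives context-specific independence (Boutilier et al. 1996), decision graphs (Chickering, Heckerman and Meek 1997), labelled DAGs (Pensar et al. 2015) and staged trees (Smith and Anderson 2008). The known criteria do not carry over. Example 4.2 shows that equalities among rows can both create and destroy collapsibility, and that a set of nodes may be removable although none of its members is. Arguments by separation also meet an obstacle, since it is coNP-hard to decide which independences a labelled DAG implies (Corander et al. 2019).

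Our goal is to remove both assumptions. We characterize collapsibility onto any function of the cell, for every staged tree whose stages can be numbered so that the numbers increase along each path. This class contains all DAG models with arbitrary equalities among the rows of each conditional probability table. For the latter models the criterion can be checked in polynomial time when the reduction deletes variables and merges categories.

The paper has five sections. Section 2 describes the models. Section 3 contains the main result, Theorem 3.2. Section 4 treats the removal of one node, the algorithm, and the merging of categories in ordinary DAG models. Section 5 gives closing remarks, and the longer proofs are in two appendices.

## 2 TERMINOLOGY AND NOTATION

Let $\mathcal X$ be a finite set of cells. A *table* is a function $n:\mathcal X\to(0,\infty)$, and $n(A)=\sum_{x\in A}n(x)$. We write $1_A$ for the indicator of $A$ and $\partial_x$ for the derivative with respect to $n(x)$.

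A *statistic* is any function $T$ on $\mathcal X$, and its *fibres* are its nonempty level sets. Summing a table $n$ or a distribution $P$ over the fibres gives the margin $n^T$ or $P^T$. A function of $n$ is *$T$-determined* if it depends on $n$ only through $n^T$. For a smooth function this means that it is annihilated by $\partial_x-\partial_y$ whenever $T(x)=T(y)$. Partial derivatives of a smooth $T$-determined function are again $T$-determined.

A *stage* $\sigma$ is a partition of a subset $S$ of $\mathcal X$, its *support*, into at least two nonempty *blocks*. We let $\sigma(x)$ be the block containing $x$, with $\sigma(x)=*$ for $x\notin S$. Consider a sequence $\mathcal S=(\sigma_1,\dots,\sigma_m)$ of stages with supports $S_1,\dots,S_m$. An *$i$-history* is a fibre of $(\sigma_1,\dots,\sigma_i)$; the only $0$-history is $\mathcal X$. We call $\mathcal S$ a *scheme* if, for every $i$,

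(R1) $S_i$ is a union of $(i-1)$-histories;

(R2) every $(i-1)$-history inside $S_i$ meets every block of $\sigma_i$.

By (R2), a block of $\sigma_i$ is not a union of $(i-1)$-histories. Hence blocks of different stages are different sets.

The $m$-histories are called *atoms*, and $\mathcal S$ is *complete* if its atoms are single cells. Any scheme becomes complete when its atoms are taken as the cells. The *model* of $\mathcal S$ consists of the distributions
$$P(a)=\prod_{i:\,a\subseteq S_i}\theta_{\sigma_i(a)} \tag{1}$$
on the atoms, where the $\theta_C$ are positive and sum to one over the blocks of each stage. Summing out the stages from last to first shows that the probability of a $k$-history is the product of the factors with $i\le k$.

The likelihood is a product of multinomial likelihoods, one for each stage. So for a complete scheme the MLE is unique and equals
$$\widehat P(x)=\prod_{i:\,x\in S_i}\frac{n(\sigma_i(x))}{n(S_i)}; \tag{2}$$
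see also Duarte, Marigliano and Sturmfels (2021, Proposition 11). The histories form an event tree, and complete schemes are the staged trees in which the stage numbers strictly increase along every path from the root. Since $\mathcal X$ need not be a product set, the tree may be asymmetric.

Our main example is a *context-specific network*. Let $\mathcal G$ be a DAG on $V=\{1,\dots,d\}$ whose arrows point from smaller to larger nodes. Let $pa(v)$ be the set of parents of $v$, let $fa(v)=pa(v)\cup\{v\}$, and let $\mathcal X=\prod_v\mathcal X_v$ with $|\mathcal X_v|\ge2$. The configurations of $pa(v)$ are partitioned into classes, and $P(x_v\mid x_{pa(v)})$ is required to be the same throughout a class. A class, regarded as a subset of $\mathcal X$, is a *context* of $v$. The context of $v$ containing $x$ is denoted by $\Pi_v(x)$.

Each context $S$ of $v$ gives a stage with blocks $S\cap\{x_v=k\}$, $k\in\mathcal X_v$. Listed in the order of the nodes, these stages form a complete scheme. If every class is a single configuration, we have the *ordinary* model of $\mathcal G$.

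## 3 COLLAPSING ONTO A STATISTIC

**Definition 3.1.** *Let $\mathcal M$ be the model of a complete scheme, let $T$ be a statistic, and let $\mathcal M^T=\{P^T:P\in\mathcal M\}$. We say that $\mathcal M$ is* collapsible onto $T$ *if, for every table $n$, the margin $\widehat P^T$ is the unique MLE in $\mathcal M^T$ for the table $n^T$.*

The criterion uses two operations on a scheme on whose atoms $T$ is constant.

*Fusion.* If the support of $\sigma_j$ is a block $C$ of $\sigma_i$, replace $C$ in $\sigma_i$ by the blocks of $\sigma_j$, and delete $\sigma_j$.

*Pooling.* Two distinct blocks $A,B$ of $\sigma_i$ are *twins* if there is a bijection $a\mapsto a'$, from the atoms in $A$ to the atoms in $B$, such that $\sigma_j(a)=\sigma_j(a')$ for all $j\ne i$. They are *$T$-twins* if also $T(a)=T(a')$ for all $a$. To pool them, replace $A$ and $B$ by $A\cup B$, and delete $\sigma_i$ if only one block remains.

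Both operations produce schemes (Appendix A), and both lower the total number of blocks. A *$T$-reduction* is a sequence of fusions and poolings of $T$-twins, in any order, continued until neither is possible.

Fusion is closely related to the swap and resize operators of Görgen and Smith (2018). In (2) it cancels a numerator against a denominator, as in the f-cliques of Kim and Kim (2006) and the minimal Horn matrices of Duarte et al. (2021). Pooling corresponds to summing within a single f-clique.

**Theorem 3.2.** *Let $\mathcal M$ be the model of a complete scheme $\mathcal S$, and let $T$ be any statistic. The following statements are equivalent.*

*(i) Every $T$-reduction of $\mathcal S$ ends in a scheme whose atoms are the fibres of $T$.*

*(ii) Some complete scheme with model $\mathcal M$ has the fibres of $T$ as its $k$-histories, for some $k$.*

*(iii) $\mathcal M$ is collapsible onto $T$.*

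*(iv) The tables $n$ for which $\widehat P^T$ maximizes the likelihood of $n^T$ over $\mathcal M^T$ form a set of positive Lebesgue measure.*

*(v) $\widehat P^T$ is $T$-determined.*

Proof: See Appendix B.

The proof that (i) implies (ii) uses only one reduction, so a single run of the operations decides the question. Condition (ii) says that the model can be rewritten so that $T$ is generated first. In particular, $T$ is then a cut in the sense of Barndorff-Nielsen (1978). The main work is to derive (i) from (v), which makes no reference to a marginal model.

For an ordinary model and $T(x)=x_R$, Kim and Kim require the fitted margin to equal the MLE under the induced subgraph $\mathcal G_R$. This clearly implies (v). Conversely, under (v) we may replace $n$ by the table which spreads $n^T$ evenly over the other variables. For that table the margin of (2) is the MLE under $\mathcal G_R$. So the two definitions agree.

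When collapsibility fails, the reduction shows how much more than $T$ must be kept.

**Corollary 3.3.** *All $T$-reductions of a complete scheme end with the same atoms. Let $T^*$ be a statistic having these atoms as fibres. Then $T^*$ determines $T$, the model is collapsible onto $T^*$, and every statistic with these two properties determines $T^*$.*

Proof: Fix one $T$-reduction and define $T^*$ from it. Then $T^*$ determines $T$. The same sequence is a $T^*$-reduction, so the model is collapsible onto $T^*$.

Let $U$ also have the two properties. Let $J$ be a statistic whose fibres are the classes of the equivalence relation generated by the fibres of $T^*$ and of $U$. The margin $\widehat P^J$ is both $T^*$-determined and $U$-determined. It is therefore annihilated by $\partial_x-\partial_y$ whenever $J(x)=J(y)$, so $J$ satisfies (v).

Since $T^*$ determines $J$ and $J$ determines $T$, our sequence is also a $J$-reduction. By (i), $J$ and $T^*$ have the same fibres. Hence $U$ determines $T^*$. This characterizes the fibres of $T^*$ without reference to the chosen reduction. □

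**Example 3.4.** *Take three binary variables with arrows $1\to2$, $1\to3$ and $2\to3$. Let the distribution of $X_3$ depend on its parents only through $\max(x_1,x_2)$, and let $T(x)=x_3$.*

*Fusing the two stages of node 2 into that of node 1 gives a stage with four blocks. The three blocks with $\max(x_1,x_2)=1$ can be pooled. The two remaining blocks are the supports of the stages of node 3, which can now be fused. Two more poolings leave the atoms $\{x_3=0\}$ and $\{x_3=1\}$. The model is thus collapsible onto $x_3$.* □

## 4 COLLAPSING OVER NODES AND MERGING CATEGORIES

In this section the model is a context-specific network. A set of nodes is *removable* if the model is collapsible onto the vector of the remaining variables.

Fix a node $v$. The *line* through a cell $x$ is the set of cells which agree with $x$ outside $v$. A node $w$ is *sensitive* at $x$ if this line meets more than one context of $w$. Such a node is a child of $v$. Let $w_1<\dots<w_r$ be the nodes sensitive at $x$, and put
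$$H_0=\Pi_v(x),\qquad H_i=\{y\in H_{i-1}:y_{w_i}=x_{w_i}\}\quad(1\le i\le r).$$
For $H\subseteq\mathcal X$ and $L\subseteq\mathcal X_v$, write $H[L]=\{y\in H:y_v\in L\}$.

**Theorem 4.1.** *A node $v$ of a context-specific network is removable if and only if, for every cell $x$, there are sets $L_1\subseteq\dots\subseteq L_r\subseteq\mathcal X_v$ such that*
$$\Pi_{w_i}(x)=H_{i-1}[L_i]\qquad(1\le i\le r). \tag{3}$$

Proof: See Appendix B.

In an ordinary model every child of $v$ is sensitive at every cell, and $L_i=\{x_v\}$. Condition (3) then reads
$$pa(w_i)=fa(v)\cup\{w_1,\dots,w_{i-1}\}\qquad(1\le i\le r), \tag{4}$$
which is the adjacency condition of Kim and Kim.

**Example 4.2.** *All variables are binary.*

*(a) Take the arrows $1\to2$, $1\to3$, $1\to4$, $2\to3$ and $2\to4$. In the ordinary model, node 2 is not removable. Suppose that $X_3$ does not depend on $x_2$ when $x_1=1$, and that $X_4$ does not depend on $x_2$ when $x_1=0$. Then exactly one node is sensitive at each cell and (3) holds. Node 2 has become removable.*

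*(b) Take the complete DAG on $\{1,2,3\}$, from which node 2 is removable. Suppose that $X_3$ does not depend on $x_1$ when $x_2=0$. The context $\{x_2=0\}$ of node 3 lies in no context of node 2. So (3) fails, and node 2 is no longer removable.*

*(c) In Example 3.4 the set $\{1,2\}$ is removable. Neither $x_1$ nor $x_2$ is constant on the context $\{\max(x_1,x_2)=1\}$, so (3) fails both for $v=2$ and for $v=1$. Neither node is removable by itself.* □

By part (c), sets of nodes cannot be examined one node at a time. Theorem 3.2 applies, but the scheme lives on a table with exponentially many cells. The next theorem shows that this table need not be formed.

We consider statistics
$$T(x)=(\phi_1(x_1),\dots,\phi_d(x_d)). \tag{5}$$
A constant $\phi_v$ deletes the variable, an injective one keeps it, and any other merges some of its categories. The network is given by listing the class of each parent configuration. Let $N=\sum_v\prod_{u\in fa(v)}|\mathcal X_u|$ be the total size of its conditional probability tables.

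**Theorem 4.3.** *For a context-specific network given in this way, collapsibility onto a statistic of the form (5) can be decided in time polynomial in $N$. Moreover, each $R\subseteq V$ is contained in a unique smallest set $R^*$ such that the model is collapsible onto $x_{R^*}$, and $R^*$ can be found in time polynomial in $N$.*

Proof: See Appendix B.

For ordinary models the answer can be read from the graph. A set is *sequentially removable* if its nodes can be ordered so that each satisfies (4) once the earlier ones have been deleted.

**Corollary 4.4.** *Let $T$ be as in (5). Let $V_0$ be the set of nodes with $\phi_v$ constant, and let $V_1$ be the set of nodes with $\phi_v$ neither constant nor injective. The ordinary model of $\mathcal G$ is collapsible onto $T$ if and only if $V_0$ is sequentially removable and every node of $V_1$ is removable from $\mathcal G_{V\setminus V_0}$.*

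Proof: See Appendix B.

## 5 CONCLUDING REMARKS

For ordinary recursive models, collapsibility over a set of nodes comes down to removing nodes one at a time. Equalities among conditional distributions break this principle. Theorem 3.2 restores it with a smaller step, the pooling of two blocks, and in this form it covers every grouping of cells. Corollary 3.3 and Theorem 4.3 provide the counterparts of the minimal collapsible sets of Madigan and Mosurski (1990), Xie and Geng (2009) and Deng et al. (2026).

The ordering of the stages is needed for criterion (i). Consider a tree with three binary stages, one of them at the root. On one branch, stage $s$ comes next, and its outcome 1 is followed by stage $t$. On the other branch, $t$ comes next, and its outcome 1 is followed by $s$. No fusion or pooling is possible, although the model is trivially collapsible onto a constant. We have not characterized collapsibility for such trees, or for trees in which a stage is repeated along a path.

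## APPENDIX A: Equivalence among schemes

Two schemes are *equivalent* if they have the same atoms and the same model. Whether a stage may be appended to a scheme depends only on the atoms. Appending the same stage to equivalent schemes gives equivalent schemes.

**Lemma A.1.** *Fusion turns a scheme into an equivalent scheme.*

Proof: Let $S_j=C$ be a block of $\sigma_i$. The set $C$ is a union of $(j-1)$-histories but not of $(i-1)$-histories, so $i<j$. We keep the old numbering of the stages.

For $i\le k<j$, an old $k$-history $h\subseteq C$ contains a $(j-1)$-history and so meets every block $D$ of $\sigma_j$. The new $k$-histories are these sets $h\cap D$, together with the old $k$-histories outside $C$. The histories before step $i$ and from step $j$ onward are unchanged. Hence (R1) holds and the atoms are the same.

For (R2) at step $i$, let $h\subseteq S_i$ be an $(i-1)$-history. Then $h\cap C$ is an old $i$-history in $C$, so it meets every $D$. For (R2) at a step $k$ with $i<k<j$, let $h\subseteq S_k\cap C$ be an old $(k-1)$-history and let $D'$ be a block of $\sigma_k$. Then $h\cap D'$ is an old $k$-history in $C$, so $h\cap D$ meets $D'$. The other cases of (R2) are unchanged.

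Finally, giving each block $D$ the new parameter $\theta_C\theta_D$ is a bijection between the parameter sets which preserves (1). □

**Lemma A.2.** *Pooling twins $A,B$ in a scheme $\mathcal S$ gives a scheme $\mathcal S'$. Its atoms are the unions $a\cup a'$ and the old atoms outside $A\cup B$. Appending the stage $\{A,B\}$ to $\mathcal S'$ gives a scheme equivalent to $\mathcal S$.*

Proof: Let $A,B$ belong to $\sigma_i$. If only one block remains, it does not refine the $(i-1)$-histories, by (R1), so deleting it changes nothing. Each new history is a union of old ones, which gives (R2).

For (R1), let $k>i$, and let $x,y$ lie in the same new $(k-1)$-history but in different old ones. We may assume $x\in A$ and $y\in B$. Take $x'$ in the twin of the atom of $x$. Then $\sigma_k(x')=\sigma_k(x)$, and $x'$ lies in the old $(k-1)$-history of $y$. So $x\in S_k$ if and only if $y\in S_k$.

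The description of the atoms follows from the definition of twins, and it shows that $\{A,B\}$ may be appended. Writing $\theta_A=\theta_{A\cup B}\,\eta$ and $\theta_B=\theta_{A\cup B}(1-\eta)$ identifies the two models. Here $\theta_{A\cup B}=1$ if the stage was deleted. □

It follows from these lemmas and (2) that, after any sequence of operations, the MLE of the new scheme for the summed table is the corresponding margin of $\widehat P$.

## APPENDIX B: Proofs of Theorems 3.2, 4.1 and 4.3 and Corollary 4.4

We begin with two properties of (2). Write $\widehat P(f)=\sum_xf(x)\widehat P(x)$ for a real function $f$ on $\mathcal X$.

For the tables $n=1_{\{x\}}+\varepsilon1_{\mathcal X}$ we have $\widehat P(x)\to1$ as $\varepsilon\to0$, so that $\widehat P(f)\to f(x)$. This gives the first property.

(P1) If $\widehat P(f)$ is $U$-determined for a statistic $U$, then $f$ is constant on the fibres of $U$. If $\widehat P(f)$ vanishes identically, then $f=0$.

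Next, $\partial_y\log\widehat P(x)$ is the sum of $1/n(C)$ over the blocks containing both $x$ and $y$, less the sum of $1/n(S_i)$ over the stages whose support contains both. This gives a symmetry familiar from the Horn form of rational MLEs (Huh 2014).

(P2) $\partial_y\log\widehat P(x)=\partial_x\log\widehat P(y)$.

An *exchange* for $T$ consists of disjoint nonempty sets $A,B\subseteq\mathcal X$ and a bijection $x\mapsto x'$ from $A$ to $B$ such that
$$T(x)=T(x'),\qquad \frac{\widehat P(x)}{\widehat P(x')}=\frac{n(A)}{n(B)}\qquad\text{for all }x\in A\text{ and all }n.$$
This notion depends on the model and not on the scheme which represents it.

**Lemma B.1.** *For a complete scheme, suppose that $\widehat P^T$ is $T$-determined and that $T$ is not injective. Then there is an exchange for $T$.*

Proof: We use induction on $|\mathcal X|$, the case of one cell being vacuous.

Let $A,B$ be two blocks of the last stage. Each $(m-1)$-history in $S_m$ meets each of them in exactly one cell. So they are twins, with a bijection $x\mapsto x'$. Put $E=A\cup B$, and let $\widehat Q$ be the MLE after pooling $A$ and $B$. Then $\widehat P=\widehat Q$ outside $E$, and for $x\in A$,
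$$\widehat P(x)=\widehat Q(\{x,x'\})\frac{n(A)}{n(E)},\qquad \widehat P(x')=\widehat Q(\{x,x'\})\frac{n(B)}{n(E)}. \tag{B.1}$$

*Step 1: the position of the pairs among the fibres.* For a fibre $F$ of $T$, define $f_F(x)=f_F(x')=1_F(x)-1_F(x')$ for $x\in A$, and $f_F=0$ outside $E$. For any $a\in A$, the operator $\partial_a-\partial_{a'}$ annihilates $\widehat Q$ and $n(E)$. So (B.1) gives
$$(\partial_a-\partial_{a'})\widehat P(F)=\widehat P(f_F)/n(E). \tag{B.2}$$

If $T(a)=T(a')$ for some $a$, the left side vanishes. By (P1) every $f_F$ is then zero, and $A,B$ form an exchange. We may therefore assume that $T(x)\ne T(x')$ for all $x\in A$.

Let $U=(T,1_E)$. The left side of (B.2) is $T$-determined, so $\widehat P(f_F)$ is $U$-determined. By (P1), each $f_F$ is constant on the fibres of $U$.

Take $x\in A$, let $F$ and $F'$ be the fibres of $T$ through $x$ and $x'$, and put $Z=(F\cup F')\cap E$. At both $x$ and $x'$ we have $f_F=1$ and $f_{F'}=-1$. Hence these equalities hold throughout $Z$. Thus every pair $\{y,y'\}$, $y\in A$, which meets $Z$ has $y\in F$ and $y'\in F'$. It follows that $Z$ is a union of pairs and that
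$$F\cap E=Z\cap A,\qquad F'\cap E=Z\cap B,\qquad f_F=1_Z .$$

We call the sets $Z$ *bands*. They partition $E$. By (B.2) the positive function $g_Z=\widehat P(Z)/n(E)$ is $T$-determined, and by (B.1),
$$\widehat P(Z\cap A)=n(A)\,g_Z,\qquad \widehat P(Z\cap B)=n(B)\,g_Z. \tag{B.3}$$

The fibres of $U$ are the sets $Z\cap A$, the sets $Z\cap B$, and the nonempty sets $F\setminus E$. So $n(A)$ and $n(B)$ are $U$-determined. From (B.3) and $\widehat P(F\setminus E)=\widehat P(F)-\widehat P(F\cap E)$ we conclude that $\widehat P^U$ is $U$-determined.

*Step 2: the case where $U$ is not injective.* Regard the pooled scheme as complete on its set $\mathcal X'$ of atoms, which is smaller than $\mathcal X$. Let $U'$ be the statistic on $\mathcal X'$ whose fibres are the bands, viewed as sets of pairs, and the nonempty sets $F\setminus E$. It is not injective.

Take two tables on $\mathcal X'$ with the same $U'$-margin, and divide the count of each pair equally between its two cells. The resulting tables on $\mathcal X$ have the same $U$-margin, and hence the same $\widehat P^U$. So $\widehat Q^{U'}$ is $U'$-determined. By induction there is an exchange $z\mapsto z^*$ for $U'$, between sets $A_1,B_1\subseteq\mathcal X'$.

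Either $z$ and $z^*$ are single cells in the same fibre of $T$, or they are pairs in the same band. In the first case, match $z$ with $z^*$. In the second, match their members in $A$ with each other, and likewise their members in $B$. This gives a $T$-preserving bijection between the preimages of $A_1$ and $B_1$ in $\mathcal X$. By (B.1), the ratio of the fitted probabilities of matched cells is $\widehat Q(z)/\widehat Q(z^*)$. So we have an exchange for $T$.

*Step 3: the case where $U$ is injective.* Now each fibre of $T$ has at most one cell in $E$ and at most one outside $E$. Some fibre has two cells, $x\in E$ and $\tilde x\notin E$. Since (B.3) is symmetric in $A$ and $B$, we may assume that $x\in A$. Then $\widehat P(x)=n(A)g$, with $g$ positive and $T$-determined. Put
$$h(n)=n(A)\,\widehat P(\tilde x)/\widehat P(x).$$
The function $n(A)+h(n)=\widehat P(\{x,\tilde x\})/g$ is $T$-determined. With $\delta=1_{\{\tilde x\}}-1_{\{x\}}$, we therefore have $h(n+t\delta)=h(n)+t$.

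By (2), $h(n)=\prod_Cn(C)^{k_C}$ for certain nonempty sets $C$ and integers $k_C$. Thus
$$h(n)+t=\prod_C\{n(C)+t\delta(C)\}^{k_C},\qquad\delta(C)\in\{0,1,-1\}.$$
Read this as an identity in $t$ over the field of rational functions of $n$. The root $t=-h(n)$ of the left side must be a root of a factor on the right. Since $h$ is positive, there is a set $C$ with $h(n)=n(C)$ and $\delta(C)=1$. In particular $x\notin C$, so $C\ne A$. Also $n(A)+n(C)$ is $T$-determined, so $1_A+1_C$ is constant on the fibres of $T$.

By (P2), for every cell $z$,
$$(\partial_{\tilde x}-\partial_x)\log\widehat P(z)=\partial_z\log\frac{n(C)}{n(A)}=\frac{1_C(z)}{n(C)}-\frac{1_A(z)}{n(A)}.$$
Multiply by $\widehat P(z)$ and sum over a fibre $G$ of $T$. The left side becomes $(\partial_{\tilde x}-\partial_x)\widehat P(G)=0$. Hence
$$\widehat P(G\cap C)/n(C)=\widehat P(G\cap A)/n(A). \tag{B.4}$$

So a fibre meets $C$ if and only if it meets $A$. Let $y\in A$ have fibre $G$. If $G=\{y\}$, then (B.4) gives $n(C)=n(A)$ for all $n$, which is false. So $G=\{y,\tilde y\}$ with $\tilde y\notin E$. The equality $1+1_C(y)=1_C(\tilde y)$ forces $G\cap C=\{\tilde y\}$.

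Therefore $A$ and $C$ are disjoint, and $y\mapsto\tilde y$ is a bijection from $A$ to $C$. By (B.4) it is an exchange. □

**Lemma B.2.** *In a complete scheme which admits no fusion, the two sets of an exchange for $T$ are $T$-twins.*

Proof: Let $A,B$ and $x\mapsto x'$ be the exchange, and take $x\in A$. No block is a support, and no set is a block of two stages. So for a block $C$, the exponent of the linear form $n(C)$ in $\widehat P(x)/\widehat P(x')$ is $1_C(x)-1_C(x')$. Different nonempty sets give non-proportional linear forms. By unique factorization this exponent is $1$ if $C=A$, $-1$ if $C=B$, and $0$ otherwise.

Let $\sigma_i$ be the first stage at which $x$ and $x'$ differ. By (R1) both lie in $S_i$. Hence $\sigma_i(x)=A$ and $\sigma_i(x')=B$, and every other block contains both cells or neither. The index $i$ is determined by $A$, so it is the same for all $x\in A$. □

### Proof of Theorem 3.2

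*(i) implies (ii).* Take the final scheme of a $T$-reduction, and append the pooled pairs of blocks as stages, in the reverse order of pooling. By Lemmas A.1 and A.2 the result is equivalent to $\mathcal S$.

*(ii) implies (iii).* The MLE depends only on the model, so we may apply (2) to the scheme in (ii). Its first $k$ stages form a scheme with model $\mathcal M^T$. The product of the corresponding factors in (2) is both $\widehat P^T$ and the unique MLE in $\mathcal M^T$.

*(iii) implies (iv).* This is immediate.

*(iv) implies (v).* We may assume that $T$ is not injective. The function
$$\ell(u)=\sup_{Q\in\mathcal M^T}\sum_Fu(F)\log Q(F)$$
is finite and convex on positive marginal tables $u$, so it is differentiable almost everywhere. If $Q$ attains the supremum, then $\log Q$ is a subgradient at $u$. So for almost every $u$ there is at most one maximizer.

By (iv) and Fubini's theorem, there is a set of such $u$, of positive measure, for which $\widehat P^T$ is the maximizer on a subset of positive measure of the slice $\{n:n^T=u\}$. Being rational, $\widehat P^T$ is then constant on each of these slices. For $T(x)=T(y)$, the rational function $(\partial_x-\partial_y)\widehat P^T$ thus vanishes on a set of positive measure, and hence identically.

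*(v) implies (i).* Regard the final scheme of a $T$-reduction as complete on its atoms. Its MLE is a margin of $\widehat P$, and every table on the atoms is a margin of a table on $\mathcal X$. So this scheme also satisfies (v). It admits no fusion. If $T$ were not injective on its atoms, Lemmas B.1 and B.2 would give $T$-twins, and the reduction would not have ended. □

### Proof of Theorem 4.1

Let $T(x)=x_{V\setminus\{v\}}$, so that the fibres are the lines. By Theorem 3.2 we may work with condition (v).

*Sufficiency.* Fix a line $G$. The nodes $w_i$ and the sets $H_i$ are the same for all $x\in G$, and each $H_i$ is a union of lines which contains $G$. Put $L_0=\{x_v\}$ and $L_{r+1}=\mathcal X_v$. As $x$ runs through $G$, the sets $L_i$ form a partition $\mathcal L_i$ of $\mathcal X_v$. For $i\le r$, this partition has at least two classes and refines $\mathcal L_{i+1}$.

By (3), the factors of $\widehat P(x)$ belonging to $v,w_1,\dots,w_r$ have product
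$$\frac{n(H_r)}{n(H_0)}\,\kappa(x_v),\qquad\text{where}\quad \kappa(x_v)=\prod_{i=0}^r\frac{n(H_i[L_i])}{n(H_i[L_{i+1}])}. \tag{B.5}$$
Summing successively within the classes of $\mathcal L_1,\dots,\mathcal L_{r+1}$ gives $\sum_k\kappa(k)=1$. The remaining factors of $\widehat P(x)$ are constant on $G$. Therefore $\kappa(x_v)=\widehat P(x)/\widehat P(G)$, and $\widehat P(G)$ is $n(H_r)/n(H_0)$ times the remaining factors.

A remaining factor belongs to a node $w\ne v$ whose context $\Pi_w(x)$ contains $G$. Suppose that this context met some line without containing it. Then $w$ would be sensitive there, and the context would have the form $H[L]$ with $L\ne\mathcal X_v$, so it could not contain $G$. Hence the context is a union of lines, and the factor is $T$-determined. So is $\widehat P(G)$.

*Necessity.* We use induction on $d$. For $d=v$ no node is sensitive, so let $d>v$. Let $\widehat Q$ be the MLE for the network on the nodes $1,\dots,d-1$, which is a margin of $\widehat P$. By considering tables spread evenly over $x_d$, we see that $v$ is removable from this smaller network. So the condition holds there.

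It remains to treat a cell $x$ at which $d$ is sensitive. Let $G$, $w_1,\dots,w_r$, $H_i$ and $\mathcal L_i$ now refer to $x$ in the smaller network, and regard the contexts of $d$ as sets of cells of the smaller table. Put $S=\Pi_d(x)$, and define $L$ by $G\cap S=G[L]$. We must show that $S=H_r[L]$ and that $L$ is a union of classes of $\mathcal L_r$.

For any line $G'$ of the smaller table and any level $j$ of $d$,
$$\widehat P(G'\times\{j\})=\sum_{S'}\widehat Q(G'\cap S')\,\frac{n(S'\times\{j\})}{n(S')},$$
where $S'$ runs over the contexts of $d$. Applying $\partial_{(y,j)}-\partial_{(y,j')}$, with $j'\ne j$ and $y\in S'$, gives $\widehat Q(G'\cap S')/n(S')$. By (v), the result does not change as $y$ moves along a line. So this ratio is the same for any two contexts which meet a common line. In particular, two such contexts meet exactly the same lines.

Let $H$ be the union of the contexts of $d$ which meet $G$. It follows that $H$ is a union of lines. Taking $G'=G$, it also follows that
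$$c(n):=\widehat Q(G\cap S)/\widehat Q(G)=n(S)/n(H)\in(0,1). \tag{B.6}$$
On the other hand, (B.5) gives
$$c(n)=\sum_{K\in\mathcal L_r}\frac{n(H_r[K])}{n(H_r)}\,c_K(n),\qquad c_K=\frac{\widehat Q(G[K\cap L])}{\widehat Q(G[K])}, \tag{B.7}$$
and shows that $c_K$ involves only the counts of cells $y$ with $y_v\in K$. We compare (B.6) and (B.7) as the count of one cell $y$ tends to infinity.

First let $y\in H_r$. Then $\kappa(y_v)\to1$, so $c\to1_L(y_v)$. By (B.6), $y\in H$ and $1_S(y)=1_L(y_v)$. Thus $H_r\subseteq H$ and $S\cap H_r=H_r[L]$.

Next suppose that $H\ne H_r$, and take $y$ on a line in $H\setminus H_r$. By (B.6), $c$ tends to $0$ or $1$. The weights in (B.7) do not change, and neither does $c_K$ when $y_v\notin K$. So each such $c_K$ is $0$ or $1$, which means that $K\cap L=\emptyset$ or $K\subseteq L$. The level $y_v$ is arbitrary and $\mathcal L_r$ has at least two classes, so this holds for every $K$. But then (B.7) does not depend on $n(y)$, a contradiction. Hence $H=H_r$ and $S=H_r[L]$.

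Finally suppose that some $K\in\mathcal L_r$ meets both $L$ and its complement. Then $r\ge1$ and $c_K<1$. Choose $y\in H_{r-1}\setminus H_r$ with $y_v\in K\cap L$. As $n(y)\to\infty$, we have $c_K\to1$, while nothing else in (B.7) changes. Yet (B.6) does not change, because $y\notin H$. This contradiction completes the proof. □

### Proof of Theorem 4.3

The initial scheme has at most $N$ blocks, so a reduction has at most $N$ steps. Call the blocks and supports of the initial scheme *elementary*. Each of them is defined by the variables of one family $fa(v)$. Throughout a reduction, every support is elementary, and every block is a disjoint union of elementary blocks, which we store as a list.

Let $\psi:\mathcal X\to\mathcal X$ act separately on each coordinate. For elementary sets $E$ and $E'$, the truth of $x\in E$, $x\in E'$ and $\psi(x)\in E'$ depends only on two families, which have at most $N^2$ joint configurations. So $|E\cap\psi^{-1}(E')|$ can be computed in polynomial time. By addition, so can $|C\cap\psi^{-1}(D)|$ for any current blocks or supports $C,D$. We can therefore test whether $C$ meets $D$, whether $C=D$, and whether $\psi(C)\subseteq D$. In particular we can find all possible fusions.

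To find twins, we attach to each block $C$ a set $V_C$ of nodes and a nonempty set $W_C\subseteq\mathcal X$, membership in which depends only on $x_{V_C}$. They will satisfy:

(I1) $C=S\cap W_C$, where $S$ is the support of the stage of $C$;

(I2) $V_C\cap V_D=\emptyset$ whenever $C$ and $D$ are intersecting blocks of different stages.

We do not store $W_C$. We store only $V_C$ and one configuration $\alpha_C$ on $V_C$ which belongs to $W_C$.

- Initially, the block $S\cap\{x_v=k\}$ has $V_C=\{v\}$ and $W_C=\{x_v=k\}$. Property (I2) holds because different contexts of a node are disjoint.
- When a stage is fused into $C$, each of its blocks $D$ receives $V_C\cup V_D$, $W_C\cap W_D$ and the configuration $(\alpha_C,\alpha_D)$, which is well defined by (I2). Property (I1) is clear. Property (I2) persists because a block which meets $D$ also meets $C$.
- When twins $A,B$ are pooled, their union receives $V_A\cup V_B$, $W_A\cup W_B$ and any extension of $\alpha_A$. Property (I1) is again clear. Property (I2) persists because a block of another stage which meets one twin meets both.

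Let $\psi_B$ be the map which overwrites $x_{V_B}$ by $\alpha_B$. For distinct blocks $A,B$ of one stage, say that $(A,B)$ *passes* if

(a) $V_D\cap V_B=\emptyset$ for every block $D$ of another stage which meets $A$;

(b) for every $x\in A$, the cells $x$ and $\psi_B(x)$ lie in the same current supports;

(c) $T(\psi_B(x))=T(x)$ for every $x\in A$.

These conditions can be checked in polynomial time. For (b) we take one elementary block of $A$ and one support at a time, and for (c) one elementary block and one coordinate at a time. We claim that $A$ and $B$ are $T$-twins if and only if both $(A,B)$ and $(B,A)$ pass.

Suppose that $(A,B)$ passes. Let $x\in A$ and $y=\psi_B(x)$. By (b) and (I1), $y\in B$. If $x$ lies in a block $D$ of another stage, then $y\in W_D$ by (a), so $y\in D$ by (b) and (I1). If $x$ is outside a support, so is $y$. Thus each atom in $A$ has an atom in $B$ with the same value of $T$ and of all other stages. That atom is necessarily unique. If $(B,A)$ also passes, this correspondence is a bijection.

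Conversely, let $A,B$ be $T$-twins. A block of another stage which meets $A$ also meets $B$, so (a) follows from (I2). Let $x\in A$, and let $a'$ be the twin of its atom. By (a), the cell $y=\psi_B(x)$ lies in $W_D$ for every block $D\supseteq a'$.

We show by induction on $j$ that $y$ lies in the $j$-history of $a'$. If this holds for $j-1$, then by (R1), $y\in S_j$ exactly when $a'\subseteq S_j$. In that case $y\in S_j\cap W_D=D$ for $D=\sigma_j(a')$. Hence $y\in a'$, which gives (b) and (c) and proves the claim.

A $T$-reduction can thus be carried out in polynomial time. Its final atoms are the fibres of $T$ exactly when every final block is invariant under each interchange of two levels of a node $v$ having the same value of $\phi_v$. We have seen that this can be tested. By Theorem 3.2 it decides collapsibility.

Now let $T(x)=x_R$. Let $R'\supseteq R$ be the set of nodes at which some interchange of levels moves some final block. These are the variables on which $T^*$ depends, and they are found by the same test. By Corollary 3.3, every superset of $R$ onto which the model is collapsible contains $R'$. If $R'=R$, the model is collapsible onto $x_R$. Otherwise we replace $R$ by $R'$ and repeat. After at most $d$ enlargements we reach $R^*$. □

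### Proof of Corollary 4.4

Suppose that $v$ satisfies (4). The factors of $v$ and its children then telescope, so that $x_v$ occurs in just one term of the MLE, a marginal count in the numerator. Summing over two levels of $v$ therefore gives the MLE for the same graph and the merged table. Here $v$ is deleted if only one level is left. Hence a statistic which does not distinguish the two levels satisfies (v) before the merging if and only if it does so afterwards. Repeated use of this fact proves sufficiency.

For necessity we use induction on $\sum_v|\mathcal X_v|$. If $T$ is injective there is nothing to prove. Otherwise Lemma B.1 gives distinct cells $x,x'$ in one fibre such that $\widehat P(x)/\widehat P(x')$ is a ratio of two linear forms. Choose $v$ with $x_v\ne x'_v$.

After cancellation, the MLE has the form $\prod_in_{C_i}(x_{C_i})/n_{D_i}(x_{D_i})$. Here $n_C$ denotes the marginal table of the nodes in $C$, and $C_i\ne D_j$ for all $i,j$. The number of $C_i$ containing $v$ exceeds the number of $D_i$ containing $v$ by one, since this is so before cancellation.

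Each $C_i$ containing $v$ leaves an uncancelled factor $n_{C_i}(x_{C_i})$ in the numerator of $\widehat P(x)/\widehat P(x')$. So $v$ lies in exactly one $C_i$ and in no $D_i$. Summing over $x_v$ now shows that $v$ is removable, and by Theorem 4.1 it satisfies (4).

Merge the levels $x_v$ and $x'_v$, and apply the induction hypothesis to the merged table. If $v$ is deleted, then $v\in V_0$ and we place it first in the order of removal. Otherwise the graph and $V_0$ are unchanged, and $V_1$ loses at most the node $v$. In that event $v$ is removable from $\mathcal G_{V\setminus V_0}$, because (4) passes to induced subgraphs containing $v$. □
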